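\documentclass{amsart}
\usepackage{a4wide,amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\CC{\mathbb C}
\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\LL{\mathcal L}
\def\OO{\mathcal O}
\newcommand{\re}{\mathop{\rm Re}\nolimits}
\newcommand{\diag}{\mathop{\rm diag}\nolimits}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Tt}{(T(t))_{t \ge 0}}

\begin{document}

\title{Zero-class admissibility and the cost of fast observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Admissible observation operators with finite-dimensional output space are considered for semigroups on Hilbert space, under the assumption that the system is exactly observable in some finite time. It is shown that such an operator is zero-class admissible if and only if the semigroup extends to a group and the system is exactly observable in every positive time. In this case the logarithm of the observability constant for small times is determined by the resolvent expression in the modified Weiss condition, up to constant factors in its value and in the time. In particular, power and logarithmic rates of decay of the admissibility constant are equivalent to explicit rates of blow-up of the observability constant. The results give two-sided estimates for the lower Riesz bound, on short intervals, of exponentials with any separated real frequencies of zero upper uniform density. Counterexamples show the limits of these statements.
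\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $H\neq\{0\}$ and $Y$ be complex Hilbert spaces. We are concerned with the observed system
\begin{equation}\label{system}
\dot x(t)=Ax(t),\qquad y(t)=Cx(t),\qquad t\ge0,
\end{equation}
in which $A$ generates a $C_0$-semigroup $\Tt$ on $H$ and $C\in\LL(D(A),Y)$. We write $R(s)=(sI-A)^{-1}$. Two constants compare the initial state with the output on an interval $(0,\eta)$.

\begin{definition}
The operator $C$ is {\em admissible} if, for every $\eta>0$, the map $x\mapsto CT(\cdot)x$ extends from $D(A)$ to a bounded operator $\OO_\eta:H\to L^2(0,\eta;Y)$. We put $K_\eta=\|\OO_\eta\|$, and call $C$ {\em zero-class admissible} if $K_\eta\to0$ as $\eta\to0$.
\end{definition}

\begin{definition}
For admissible $C$, the {\em cost of observation in time $\eta$} is the least $\kappa_\eta$ such that
\[
\|x\|\le\kappa_\eta\|\OO_\eta x\|,\qquad x\in H,
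\]
with $\kappa_\eta=\infty$ if there is no such constant. The system is {\em exactly observable in time $\eta$} if $\kappa_\eta<\infty$, and {\em exactly observable} if this holds for some $\eta\in(0,\infty)$.
\end{definition}

By duality, $\kappa_\eta$ is also the cost of exact control in time $\eta$ for the adjoint system.

The zero class goes back to Xu, Liu and Yung \cite{XLY}. They proved that an exactly observable system of zero class has a left-invertible semigroup, which is a group if $A$ has no residual spectrum. Haak and Ouhabaz \cite{HO} weakened both hypotheses. Jacob, Partington and Pott \cite{JPP} compared zero-class admissibility with a {\em modified Weiss condition}. Since we only deal with finite times, we use it in the form
\begin{equation}\tag{B1}
m_r:=\sup_{\omega\in\RR}\sqrt r\,\|CR(r+i\omega)\|\longrightarrow0\qquad(r\to\infty).
\end{equation}

In these papers the zero class is used to obtain information on the semigroup. Here we ask what it says about the observation itself: {\em for an exactly observable system, does the decay of $K_\eta$ govern the growth of $\kappa_\eta$?} The obvious relation $\kappa_\eta\ge1/K_\eta$ suggests that decay of $K_\eta$ can only do harm. For finite-dimensional $Y$ we find the opposite. An exactly observable system is then of zero class if and only if $\Tt$ extends to a group and $\kappa_\eta<\infty$ for {\em all} $\eta>0$ (Theorem \ref{thm:equiv}). This removes the spectral hypothesis from the result of \cite{XLY} and supplies a converse.

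For these systems the cost can be read off from the expression in (B1). Fix $a>0$ larger than the growth bound of $\Tt$, and put
\begin{equation}\label{Phi}
\Phi(\theta)=\sup_{\omega\in\RR}\int_a^\infty\Big(r\|CR(r+i\omega)\|^2-\theta\Big)_+\,dr,\qquad\theta>0,
\end{equation}
where $u_+=\max(u,0)$. We prove in Theorem \ref{thm:cost} that, for some $c>0$ and all small $\eta$,
\[
c\,\Phi(\eta/c)\le\log\kappa_\eta\le c^{-1}\Phi(c\eta).
\]
It follows, for the same systems and $0<\alpha<1$, that
\[
K_\eta^2=O(\eta^\alpha)\quad\Longleftrightarrow\quad\log\kappa_\eta=O(\eta^{-(1-\alpha)/\alpha}).
\]
Thus, once observability is known for one time, the order of the cost of fast observation can be found from an admissibility estimate alone.

The closest earlier results start from information on the spectrum. For separated real frequencies, the theorem of Beurling and Kahane gives observability in every time exactly when the upper uniform density is zero; see \cite{KL}, which also treats clustered frequencies. Combined with the Carleson measure criterion in \cite[Section 3]{JPP}, it yields Theorem \ref{thm:equiv} for diagonal unitary groups with scalar output. The spectral structure of exactly controllable groups with scalar input is studied in \cite{JZ,GX}. As for the cost, Seidman \cite{Se} settled the case $\dim H<\infty$. Seidman, Avdonin and Ivanov \cite{SAI} obtained upper bounds in the ``window problem'' for separated exponents, under a uniform sparsity condition which makes their reciprocals summable. Estimates of the correct order are known for the one-dimensional Schr\"odinger equation \cite{Mi04,TT} and for eigenvalues growing like a power \cite{Li14,Li15}. For unitary groups, Miller \cite{Mi05} bounded the cost by the constants in a Hautus inequality, which is itself an observability estimate.

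We assume no basis of eigenvectors, no separation, and no summability or regular growth of the eigenvalues. To our knowledge the two-sided estimate is new even for exponentials $e^{i\lambda t}$, where it covers every separated real sequence of zero upper uniform density. We do not seek the best constants in the power case. In the logarithmic case, however, the method gives a sharp constant: for the frequencies $n\log n$ we obtain $\kappa_\eta=\exp\exp((2\pi+o(1))/\eta)$.

The paper is arranged as follows. Section \ref{sec:res} contains resolvent estimates for exactly observable systems. In Section \ref{sec:main} we prove the main results and apply them to some examples. Section \ref{sec:counter} shows that they fail for infinite-dimensional $Y$, and that the function $K_\eta$ by itself carries slightly less information than $\Phi$.

\section{Resolvent estimates for exactly observable systems}\label{sec:res}

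We write $f\lesssim g$ if $f$ is at most a constant multiple of $g$, and $f\asymp g$ if $f\lesssim g\lesssim f$. The constants may depend on the system. The Hilbert--Schmidt norm is denoted by $\|\cdot\|_{\HS}$.

Let $C$ be admissible and let the system be exactly observable. With $a$ as in (\ref{Phi}), the expression $\int_0^\infty e^{-2at}\|CT(t)x\|^2dt$ is the square of an equivalent Hilbert norm on $H$. Passing to this norm and replacing $A$ by $A-aI$ changes $K_\eta$ and $\kappa_\eta$, for $\eta\le1$, only by bounded factors. It does not affect (B1), left-invertibility or the group property. The resulting system is {\em normalized}, by which we mean that $\Tt$ is exponentially stable and
\begin{equation}\label{norm}
\|x\|^2=\int_0^\infty\|CT(t)x\|^2\,dt,\qquad x\in D(A).
\end{equation}
For a normalized system $\|\OO_\eta x\|^2=\|x\|^2-\|T(\eta)x\|^2$. Hence $\Tt$ is contractive and $\|Cx\|^2=-2\re\langle Ax,x\rangle$ on $D(A)$. Expanding the squares, we obtain
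\begin{equation}\label{energy}
\|(sI-A)x\|^2-\|(\bar sI+A)x\|^2=2\re s\,\|Cx\|^2,\qquad x\in D(A),\ s\in\CC.
\end{equation}
Also $\|CR(i\omega)x\|^2=2\re\langle x,R(i\omega)x\rangle$, so exponential stability gives
\begin{equation}\label{L}
L:=\sup_{\omega\in\RR}\|CR(i\omega)\|<\infty.
\end{equation}

The first lemma is essentially known; see \cite{JPP}, and \cite{Zw} for the use of $R(s)^2$. We need it with constants.

\begin{lemma}\label{lem:Km}
For a normalized system and $r>0$ we have $m_r\le2K_{1/r}$. If $\Tt$ extends to a group, then also $K_{1/r}\le e^2\|T(-1/r)\|\,m_r$.
\end{lemma}

\begin{proof}
Let $x\in D(A)$ and $s=r+i\omega$. Splitting the Laplace integral into intervals of length $1/r$ gives $\|CR(s)x\|\le\sum_{k\ge0}e^{-k}r^{-1/2}K_{1/r}\|x\|$, which proves the first inequality. Two applications of Plancherel's theorem give
\[
\frac{1}{e^4r^2}\int_{1/r}^{2/r}\|CT(t)x\|^2dt\le\frac1{2\pi}\int_\RR\|CR(s)^2x\|^2d\omega
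\le\frac{m_r^2}{r}\int_0^\infty e^{-2rt}\|T(t)x\|^2dt\le\frac{m_r^2}{2r^2}\|x\|^2.
\]
For the second inequality, replace $x$ by $T(-1/r)x$.
\end{proof}

We shall use two classical theorems on a closed, densely defined operator $G$ in $H$.
\begin{itemize}
\item {\em Generation} \cite{Go,SF}. Suppose that the open right half-plane lies in the resolvent set of $G$ and that, for each $x\in H$,
\[
\sup_{\xi>0}\ \xi\int_\RR\Big(\|((\xi+i\omega)I-G)^{-1}x\|^2+\|((\xi+i\omega)I-G^*)^{-1}x\|^2\Big)d\omega<\infty.
\]
Then $G$ generates a bounded $C_0$-semigroup.
\item {\em Completeness} \cite[Corollary XI.6.31]{DS}. Suppose that $G$ has Hilbert--Schmidt resolvent, and that $\|(zI-G)^{-1}\|=O(|z|^{-1})$ as $z\to\infty$ along five rays which divide the plane into angles smaller than $\pi/2$. Then the generalized eigenvectors of $G$ span a dense subspace.
\end{itemize}

The Hilbert--Schmidt hypothesis in the next two propositions holds automatically if $\dim Y<\infty$. By the resolvent identity it does not depend on the choice of $s$.

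\begin{proposition}\label{prop:group}
Let the system be normalized, and let $CR(s)$ be a Hilbert--Schmidt operator. Then
\begin{equation}\label{HS}
\|R(s)\|_{\HS}\lesssim\|CR(s)\|_{\HS},\qquad\re s\ge0.
\end{equation}
If, in addition, $\Tt$ is left-invertible or {\rm(B1)} holds, then $\Tt$ extends to a group.
\end{proposition}

\begin{proof}
Apply (\ref{norm}) to $R(s)e$ and sum over the vectors $e$ of an orthonormal basis. This gives
\[
\|R(s)\|_{\HS}^2=\int_0^\infty\|CR(s)T(t)\|_{\HS}^2\,dt\le\|CR(s)\|_{\HS}^2\int_0^\infty\|T(t)\|^2dt.
\]
In particular $A$ has compact resolvent, so its spectrum is countable and consists of eigenvalues.

In the left-invertible case we argue as in \cite{XLY,HO}. If $T(1)$ were not surjective, then $\zeta I-T(1)$ would have closed proper range for all small $|\zeta|$. The spectral mapping theorem for the residual spectrum would then make $\sigma(A)$ uncountable. Hence $T(1)$ is invertible, and $\Tt$ extends to a group.

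Now assume (B1), and choose $r_0>0$ such that $m_r\le\frac12$ for $r\ge r_0$. For $\re s\ge r_0$, identity (\ref{energy}) gives
\[
\|(\bar sI+A)x\|^2\ge\tfrac12\|(sI-A)x\|^2,\qquad x\in D(A).
\]
Thus $-\bar s$ is not an eigenvalue, and so it lies in the resolvent set. The operator $V=(sI-A)(\bar sI+A)^{-1}$ has norm at most $\sqrt2$, and $(\bar sI+A)^{-1}=VR(s)=R(s)V$. By Plancherel's theorem the integrals of $\|R(s)x\|^2$ and $\|R(s)^*x\|^2$ over the line $\re s=r$ are at most $\pi\|x\|^2/r$. The generation theorem therefore applies to $G=-A-r_0I$. Consequently both $A$ and $-A$ are generators.
\end{proof}

\begin{proposition}\label{prop:eig}
Let the system be normalized, let $CR(s)$ be a Hilbert--Schmidt operator, and let $\Tt$ extend to a group. Then the generalized eigenvectors of $A$ span a dense subspace. The eigenvalues $\lambda_n$, repeated according to algebraic multiplicity, satisfy $\delta\le-\re\lambda_n\le b$ for some $\delta,b>0$, and
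\begin{equation}\label{three}
\|CR(s)\|_{\HS}^2\asymp\|R(s)\|_{\HS}^2\asymp\sum_n\frac1{|s-\lambda_n|^2},\qquad\re s\ge0.
\end{equation}
\end{proposition}

\begin{proof}
The spectrum of the generator of an exponentially stable group lies in such a strip, and the resolvent is $O(|z|^{-1})$ along every non-vertical ray. So the completeness theorem applies. Choose in each generalized eigenspace a basis in which $A$ is triangular, list these bases one after another, and apply the Gram--Schmidt process. We obtain an orthonormal basis $(e_n)$ of $H$ such that each space
\[
H_N=\mathop{\rm span}\{e_1,\dots,e_N\}\subset D(A)
\]
is invariant under $A$, and $\langle Ae_n,e_n\rangle=\lambda_n$. By triangularity $\langle R(s)e_n,e_n\rangle=(s-\lambda_n)^{-1}$, whence $\sum_n|s-\lambda_n|^{-2}\le\|R(s)\|_{\HS}^2$. Next, (\ref{energy}) with $x=R(s)e_n$ gives
\[
2\re s\,\|CR(s)e_n\|^2=1-\|(\bar sI+A)R(s)e_n\|^2\le1-\Big|\frac{\bar s+\lambda_n}{s-\lambda_n}\Big|^2=\frac{4\re s\,|\re\lambda_n|}{|s-\lambda_n|^2}.
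\]
Hence $\|CR(s)e_n\|^2\le2b|s-\lambda_n|^{-2}$ for $\re s>0$, and by continuity for $\re s=0$. Summing over $n$ and using (\ref{HS}), we obtain (\ref{three}).
\end{proof}

\section{Zero-class admissibility and observability in short time}\label{sec:main}

Up to and including Proposition \ref{prop:lower}, we assume the hypotheses of Proposition \ref{prop:eig} and keep the notation of its proof. For $r,\rho\ge0$ and $\omega\in\RR$ put
\[
\mu(r,\omega)=\sum_n\re\frac1{r+i\omega-\lambda_n},\qquad
F(\rho,\omega)=\int_0^\rho\mu(r,\omega)\,dr=\sum_n\log\Big|\frac{\rho+i\omega-\lambda_n}{i\omega-\lambda_n}\Big|.
\]
All terms in these sums are non-negative. Let $\mu^*(r)$ and $F^*(\rho)$ be the suprema over $\omega$. By Proposition \ref{prop:eig},
\begin{equation}\label{mu}
\mu(r,\omega)\asymp(1+r)\|CR(r+i\omega)\|_{\HS}^2,\qquad r\ge0,\ \omega\in\RR.
\end{equation}
If $\dim Y<\infty$, the operator norm may be used here, and Lemma \ref{lem:Km} gives
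\begin{equation}\label{muK}
\mu^*(r)\asymp m_r^2\asymp K_{1/r}^2,\qquad r\ge1.
\end{equation}

Each term of $\mu$ is a Poisson kernel $(r+\sigma)/((r+\sigma)^2+u^2)$ with $\sigma\ge\delta$. The semigroup property of these kernels shows that $\mu^*$ is non-increasing, and termwise comparison gives
\begin{equation}\label{harnack}
\frac{r+\delta}{\rho+\delta}\,\mu(\rho,\omega)\le\mu(r,\omega)\le\frac{\rho+\delta}{r+\delta}\,\mu(\rho,\omega),\qquad0\le r\le\rho.
\end{equation}
Thus, if $\mu^*$ is finite at one point, then it is finite and continuous on $[0,\infty)$, and $F^*$ is finite. Integrating the first inequality, we get
\begin{equation}\label{Fmu}
F^*(\rho)\ge\tfrac12\rho\,\mu^*(\rho).
\end{equation}
Finally, the eigenvector $e_1$ satisfies $\|\OO_\eta e_1\|^2=1-e^{2\eta\re\lambda_1}$, so that
\begin{equation}\label{trivial}
\kappa_\eta\ge\max\{1,(2b\eta)^{-1/2}\}.
\end{equation}

The upper bound for the cost rests on an estimate of the mean time of an exponential sum. It is a quadratic-form version of Bernstein's inequality in model spaces \cite{Dy}. For the connection between exponential systems and the argument of a Blaschke product, see \cite{HNP}.

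\begin{lemma}\label{lem:time}
Let $\nu_1,\dots,\nu_N$ have negative real parts. Suppose that $v\in L^2(0,\infty;Y)$ has Laplace transform $p(s)/\prod_n(s-\nu_n)$, where $p$ is a $Y$-valued polynomial of degree less than $N$. Then
\[
\int_0^\infty t\|v(t)\|^2dt\le\Big(2\sup_{\omega\in\RR}\sum_{n=1}^N\re\frac1{i\omega-\nu_n}\Big)\int_0^\infty\|v(t)\|^2dt.
\]
\end{lemma}

\begin{proof}
Put $f(\omega)=p(i\omega)/\prod_n(i\omega-\nu_n)$ and $f_1(\omega)=p(i\omega)/\prod_n(i\omega+\bar\nu_n)$. Then $f$ is the Fourier transform of $v$, and $f_1$ is the Fourier transform of an exponentially decaying function $v_1$ supported in $(-\infty,0]$. We have $f=Bf_1$, where
\[
B(\omega)=\prod_n\frac{i\omega+\bar\nu_n}{i\omega-\nu_n},\qquad|B|=1,\qquad\frac{iB'(\omega)}{B(\omega)}=2\sum_n\re\frac1{i\omega-\nu_n}.
\]
Since $if'$ is the Fourier transform of $tv(t)$, Plancherel's theorem gives
\[
\int_0^\infty t\|v\|^2dt=\frac1{2\pi}\int_\RR\langle if',f\rangle\,d\omega
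=\frac1{2\pi}\int_\RR\frac{iB'}{B}\|f\|^2d\omega+\int_{-\infty}^0t\|v_1\|^2dt.
\]
The last term is not positive, and the lemma follows.
\end{proof}

\begin{proposition}\label{prop:upper}
If $\rho\ge0$ and $\eta>2\mu^*(\rho)$, then
\[
\kappa_\eta\le\Big(1-\frac{2\mu^*(\rho)}{\eta}\Big)^{-1/2}e^{F^*(\rho)}.
\]
\end{proposition}

\begin{proof}
By density it is enough to consider $x\in H_N$. The output $y=CT(\cdot)x$ has Laplace transform $p/q$, where $q(s)=\prod_{n\le N}(s-\lambda_n)$ and $\deg p<N$. Let $v$ be obtained by passing $y$ through the filter with transfer function $h(s)=q(s)/q(s+\rho)$. Since $|h|\le1$ on the right half-plane, this filter is a causal contraction. Since $|h(i\omega)|\ge e^{-F^*(\rho)}$, it is bounded below. Using (\ref{norm}), we therefore have
\[
\|v\|_{L^2(0,\eta;Y)}\le\|\OO_\eta x\|,\qquad\|v\|_{L^2(0,\infty;Y)}\ge e^{-F^*(\rho)}\|x\|.
\]
The Laplace transform of $v$ is $p(s)/q(s+\rho)$. Lemma \ref{lem:time} with $\nu_n=\lambda_n-\rho$ gives
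\[
\int_\eta^\infty\|v\|^2dt\le\frac1\eta\int_0^\infty t\|v\|^2dt\le\frac{2\mu^*(\rho)}{\eta}\int_0^\infty\|v\|^2dt.
\]
Hence $\|\OO_\eta x\|^2\ge(1-2\mu^*(\rho)/\eta)\,e^{-2F^*(\rho)}\|x\|^2$.
\end{proof}

The same function $F^*$ bounds the cost from below. As in \cite{CG,Li15}, we estimate an entire function which vanishes on the spectrum. A determinant takes care of several outputs and of multiple eigenvalues.

\begin{proposition}\label{prop:lower}
Let $d=\dim Y<\infty$ and $c_0=\log(2+L\sqrt{2b})$, with $L$ as in {\rm(\ref{L})}. If $\kappa_\eta<\infty$, then
\begin{equation}\label{lower}
\frac{F^*(\rho)}d\le\frac{\eta\rho}2+\log(1+\eta\rho)+2\log\kappa_\eta+c_0,\qquad\rho\ge0.
\end{equation}
\end{proposition}

\begin{proof}
Fix $\omega\in\RR$ and $\rho>0$. As $\OO_\eta$ has a left inverse of norm $\kappa_\eta$, there is an operator $U:L^2(0,\eta;Y)\to Y$ with
\[
U\OO_\eta=CR(i\omega),\qquad\|U\|\le L\kappa_\eta.
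\]
Define an entire $\LL(Y)$-valued function by
\[
W(z)\xi=\xi-(i\omega-z)\,U(e^{z\,\cdot}\xi),\qquad\xi\in Y.
\]
Then $W(i\omega)=I$. We claim that $\det W$ vanishes at each eigenvalue $\lambda$ to an order at least its algebraic multiplicity.

Let $E$ be the generalized eigenspace of $\lambda$, and let $x\in E$. The difference
\[
e^{zt}R(z)x-T(t)R(z)x=\int_0^te^{z(t-u)}T(u)x\,du
\]
is an entire $E$-valued function of $z$. Hence, modulo entire functions,
\[
W(z)CR(z)x\equiv CR(z)x-(i\omega-z)CR(i\omega)R(z)x=CR(i\omega)x.
\]
So $W(z)CR(z)x$ is entire. Let $\mathcal P$ be the space of germs at $\lambda$ of meromorphic $Y$-valued functions, modulo holomorphic germs. We have shown that $x\mapsto CR(\cdot)x$ maps $E$ into the kernel of multiplication by $W$ on $\mathcal P$. This map is injective. Indeed, $CR(z)x$ is equal to its principal part at $\lambda$, and if it vanishes then $CT(\cdot)x=0$, so that $x=0$ by (\ref{norm}). The Smith normal form over the ring of holomorphic germs reads
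\[
W(z)=W_1(z)\diag\big((z-\lambda)^{k_1},\dots,(z-\lambda)^{k_d}\big)W_2(z),
\]
with $W_1,W_2$ holomorphic and invertible at $\lambda$. Thus the kernel has dimension $k_1+\dots+k_d$, which is the order of the zero of $\det W$. This proves the claim.

On the half-plane $\re z\le\rho/2$ we have $|\rho+i\omega-z|\ge\max\{\rho/2,|i\omega-z|\}$. Therefore the function
\[
f(z)=\Big(\frac{\rho}{\rho+i\omega-z}\Big)^d\det W(z)
\]
is bounded there by $M^d$, where $M=2+L\kappa_\eta\,\rho\sqrt\eta\,e^{\eta\rho/2}$. The bound persists after division by the Blaschke factors $(z-\lambda_n)/(z-\rho+\bar\lambda_n)$, $n\le N$, of this half-plane. Evaluating at $z=i\omega$, where $f=1$, and letting $N$ increase, we get $F(\rho,\omega)\le d\log M$. Finally, (\ref{trivial}) gives $\rho\sqrt\eta\le\sqrt{2b}\,\kappa_\eta\,\eta\rho$, and hence $M\le e^{c_0}\kappa_\eta^2(1+\eta\rho)e^{\eta\rho/2}$.
\end{proof}

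Since $\log(1+u)\le u/2+1$ for $u\ge0$, inequality (\ref{lower}) implies
\begin{equation}\label{lower2}
F^*(\rho)-d\eta\rho\le d\,(2\log\kappa_\eta+c_0+1),\qquad\rho\ge0.
\end{equation}

We now return to general systems and prove our two main theorems.

\begin{theorem}\label{thm:equiv}
Let $\dim Y<\infty$, let $C$ be admissible, and let the system {\rm(\ref{system})} be exactly observable. Then the following are equivalent.
\begin{itemize}
\item[(a)] $C$ is zero-class admissible.
\item[(b)] Condition {\rm(B1)} holds.
\item[(c)] $\Tt$ extends to a group, and the system is exactly observable in every time $\eta>0$.
\item[(d)] $\Tt$ is left-invertible, and the system is exactly observable in every time $\eta>0$.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume that the system is normalized. Lemma \ref{lem:Km} gives (a) $\implies$ (b), and (c) $\implies$ (d) is trivial.

(b) $\implies$ (a) and (c). By Proposition \ref{prop:group} the semigroup extends to a group. Now (\ref{muK}) shows that $K_\eta\to0$ as $\eta\to0$, and that $\mu^*(\rho)\to0$ as $\rho\to\infty$. By Proposition \ref{prop:upper}, $\kappa_\eta$ is finite for every $\eta>0$.

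(d) $\implies$ (b). Again Proposition \ref{prop:group} gives a group. By (\ref{Fmu}) and (\ref{lower2}), we have $\limsup_{\rho\to\infty}\mu^*(\rho)\le2d\eta$ for every $\eta>0$. Hence $m_r\to0$ by (\ref{muK}).
\end{proof}

\begin{theorem}\label{thm:cost}
Let $\dim Y<\infty$, let $C$ be zero-class admissible, and let the system {\rm(\ref{system})} be exactly observable. Then the function $\Phi$ in {\rm(\ref{Phi})} is finite, and there is a constant $c>0$ such that, for all sufficiently small $\eta>0$,
\[
c\,\Phi(\eta/c)\le\log\kappa_\eta\le c^{-1}\Phi(c\eta).
\]
\end{theorem}

\begin{proof}
Form $\mu$ and $F$ from the normalized system, and put
\[
\Psi(\theta)=\sup_{\omega\in\RR}\int_0^\infty(\mu(r,\omega)-\theta)_+\,dr,\qquad
\Psi_0(\theta)=\sup_{\rho\ge0}\,(F^*(\rho)-\theta\rho)\le\Psi(\theta).
\]
By (\ref{mu}), the expression $r\|CR(r+i\omega)\|^2$ for the original system is comparable with $\mu(r-a,\omega)$ for $r\ge a$. Hence there is $c_1>0$ such that
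\begin{equation}\label{PhiPsi}
c_1\Psi(\theta/c_1)\le\Phi(\theta)\le c_1^{-1}\Psi(c_1\theta),\qquad\theta>0.
\end{equation}

The function $\mu^*$ is continuous and decreases to zero. Let $\rho_\theta$ be the least $\rho\ge0$ with $\mu^*(\rho)\le\theta$. Either $\rho_\theta=0$ or $\mu^*(\rho_\theta)=\theta$, so (\ref{Fmu}) gives $\theta\rho_\theta\le2F^*(\rho_\theta)$. Since $\mu(r,\omega)\le\theta$ for $r\ge\rho_\theta$, we obtain
\begin{equation}\label{chain}
\Psi(\theta)\le F^*(\rho_\theta)\le2\Big(F^*(\rho_\theta)-\frac{\theta\rho_\theta}4\Big)\le2\Psi_0(\theta/4).
\end{equation}
In particular $\Psi$ and $\Phi$ are finite. Proposition \ref{prop:upper} with $\rho=\rho_{\eta/4}$ now shows that the cost of the normalized system satisfies
\[
\log\kappa_\eta\le1+F^*(\rho_{\eta/4})\le1+2\Psi(\eta/16).
\]
On the other hand, (\ref{chain}) and (\ref{lower2}) give
\begin{equation}\label{X}
\Psi(4d\eta)\le F^*(\rho_{4d\eta})\le2\Psi_0(d\eta)\le2d\,(2\log\kappa_\eta+c_0+1).
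\end{equation}
By (\ref{trivial}), $\kappa_\eta\to\infty$ as $\eta\to0$. So the additive constants, including the one caused by normalization, can be absorbed for small $\eta$. The theorem follows from (\ref{PhiPsi}) and the monotonicity of $\Phi$.
\end{proof}

\begin{remark}\label{rem:HS}
Propositions \ref{prop:group}, \ref{prop:eig} and \ref{prop:upper} do not require $\dim Y<\infty$. Suppose that $Y$ is arbitrary, that the system is admissible and exactly observable, and that (B1) holds with the Hilbert--Schmidt norm in place of the operator norm. Then Proposition \ref{prop:group} gives a group, Lemma \ref{lem:Km} gives $K_\eta\to0$, and (\ref{mu}) gives $\mu^*(\rho)\to0$. Thus (a)--(d) hold. The upper bound in Theorem \ref{thm:cost} also holds, with the same proof, if the Hilbert--Schmidt norm is used in (\ref{Phi}).
\end{remark}

We turn to estimates which involve only the two constants $K_\eta$ and $\kappa_\eta$. Put
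\[
D(\theta)=\int_0^1\big(K_t^2-\theta\big)_+\,\frac{dt}{t^2},\qquad\theta>0.
\]

\begin{theorem}\label{thm:modulus}
Under the hypotheses of Theorem \ref{thm:cost} there is a constant $c>0$ such that, for all sufficiently small $\eta>0$,
\begin{align}
c\,K_t^2&\le\eta+t\log\kappa_\eta\qquad(0<t\le1),\label{mod1}\\
c\log\kappa_\eta&\le D(c\eta),\label{mod2}\\
c\,D(\eta/c)&\le\log\kappa_\eta\cdot\log\log\kappa_\eta.\label{mod3}
\end{align}
\end{theorem}

\begin{proof}
We may normalize the system. Inequality (\ref{mod1}) follows from (\ref{muK}), (\ref{Fmu}) and (\ref{lower2}) with $\rho=1/t$. By (\ref{muK}) it is enough to prove the other two inequalities for
\[
D_1(\theta)=\int_1^\infty(\mu^*(r)-\theta)_+\,dr
\]
in place of $D$. Since $\Psi(\theta)\le\mu^*(0)+D_1(\theta)$, the preceding proof gives (\ref{mod2}).

For (\ref{mod3}), let $\theta=4d\eta$ be so small that $\rho_\theta>1$, and put $X=F^*(\rho_\theta)$. By (\ref{harnack}) we have $\mu(u,\omega)\ge\min\{u/r,r/u\}\,\mu(r,\omega)$. Integration over $0<u<\rho_\theta$ gives
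\[
r\mu^*(r)\Big(\frac12+\log\frac{\rho_\theta}r\Big)\le X,\qquad1\le r\le\rho_\theta.
\]
Using this first for all $r$ and then for $r=1$, we find
\[
D_1(\theta)\le\int_1^{\rho_\theta}\mu^*(r)\,dr\le X\log(1+2\log\rho_\theta)\le X\log\frac{2X}{\mu^*(1)}.
\]
By (\ref{X}), $X\lesssim\log\kappa_\eta$, and the proof is complete.
\end{proof}

\begin{corollary}\label{cor:rates}
Under the hypotheses of Theorem \ref{thm:cost}, let $0<\alpha<1$, $\beta=(1-\alpha)/\alpha$ and $\gamma>0$. Then, for small $t$ and $\eta$,
\begin{align*}
K_t^2\lesssim t^\alpha&\quad\Longleftrightarrow\quad\log\kappa_\eta\lesssim\eta^{-\beta},\\
K_t^2\lesssim(\log(1/t))^{-\gamma}&\quad\Longleftrightarrow\quad\log\log\kappa_\eta\lesssim\eta^{-1/\gamma}.
\end{align*}
Both equivalences remain true with $\asymp$ in place of $\lesssim$.
\end{corollary}

\begin{proof}
The two upper bounds for $K_t^2$ give $D(\theta)\lesssim\theta^{-\beta}$ and $\log D(\theta)\lesssim\theta^{-1/\gamma}$, respectively, and (\ref{mod2}) applies. For the converse implications use (\ref{mod1}). In the first case take $\eta=t^\alpha$. In the second take for $\eta$ a multiple of $(\log(1/t))^{-\gamma}$ so large that $\log\kappa_\eta\le t^{-1/2}$.

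It remains to compare lower bounds. By (\ref{mod1}), $\log\kappa_\eta\ge\eta/t$ whenever $cK_t^2\ge2\eta$. The lower bounds for $K_t^2$ allow us to choose $t\asymp\eta^{1/\alpha}$ and $\log(1/t)\asymp\eta^{-1/\gamma}$, respectively, and this gives the lower bounds for the cost. Conversely, put $\eta=K_t^2/c$ in (\ref{mod2}), so that $\log\kappa_\eta\lesssim\int_t^1K_u^2u^{-2}du$. By the upper bounds already proved, the integral is $O(t^{-\alpha\beta})$ in the first case and $O(1/t)$ in the second. The lower bounds for the cost then give $\eta\gtrsim t^\alpha$ and $\eta\gtrsim(\log(1/t))^{-\gamma}$.
\end{proof}

The section ends with some examples. For a real sequence $\Lambda$, possibly with repetitions, let $N(r)$ be the largest number of its terms in a closed interval of length $r$, and put
\[
g(r,\omega)=\sum_{\lambda\in\Lambda}\frac r{r^2+(\omega-\lambda)^2}.
\]
Dividing the line into intervals of length $r$, one sees that $\sup_\omega g(r,\omega)\asymp N(r)/r$.

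\begin{example}
Let $S$ be self-adjoint with compact resolvent, and suppose that its eigenvalues, counted with multiplicity, satisfy $N(r)\asymp r^{1/p}$ for $r\ge1$, where $p>1$. The Kirchhoff Laplacian on any compact metric graph is an example with $p=2$, by Weyl's law with bounded remainder. Let $A=iS+P$, where $P$ is any bounded operator, for instance a complex or nonlocal potential. Let $C$ be admissible with $\dim Y<\infty$, and suppose that the system is exactly observable in some time.

Since $A$ generates a group, (\ref{three}) and a Neumann series give
\[
\|CR(s)\|\asymp\|R(s)\|_{\HS}\asymp\|(sI-iS)^{-1}\|_{\HS}
\]
for large $\re s$. Thus $m_r^2\asymp r^{1/p-1}$ and $K_t^2\asymp t^{1-1/p}$. So the system is exactly observable in every time, and
\[
\log\kappa_\eta\asymp\eta^{-1/(p-1)}.
\]
This is the order found in \cite{Li14} for diagonal systems with eigenvalues growing like $n^p$. Here nothing has to be known about the gaps or the eigenvectors of $A$.
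\end{example}

\begin{example}\label{ex:exp}
Let $\Lambda\subset\RR$ be non-empty and separated. On $H=\ell^2(\Lambda)$ put $A=\diag(i\lambda)$ and $Cx=\sum_\lambda x_\lambda$. By Ingham's theorem this system is admissible and exactly observable. The number $\kappa_\eta^{-2}$ is the lower Riesz bound of $(e^{i\lambda t})_{\lambda\in\Lambda}$ in $L^2(0,\eta)$. We have $r\|CR(r+i\omega)\|^2=g(r,\omega)$, and (\ref{muK}) gives $K_t^2\asymp tN(1/t)$ for $t\le1$. So $C$ is of zero class exactly when $N(r)/r\to0$, that is, when $\Lambda$ has zero upper uniform density. For every such $\Lambda$, Theorem \ref{thm:cost} holds with
\[
\Phi(\theta)=\sup_{\omega\in\RR}\int_1^\infty(g(r,\omega)-\theta)_+\,dr.
\]
\end{example}

For scalar outputs, Propositions \ref{prop:upper} and \ref{prop:lower} have the same threshold $\eta/2$. This produces a sharp constant when $N(r)/r$ decays logarithmically.

\begin{proposition}\label{prop:sharp}
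In Example \ref{ex:exp}, let $\gamma>0$, and suppose that the lower and upper limits $l_-$ and $l_+$ of $N(r)(\log r)^\gamma/r$, as $r\to\infty$, are positive and finite. Then
\[
(2\pi l_-)^{1/\gamma}\le\liminf_{\eta\to0}\eta^{1/\gamma}\log\log\kappa_\eta\le\limsup_{\eta\to0}\eta^{1/\gamma}\log\log\kappa_\eta\le(2\pi l_+)^{1/\gamma}.
\]
\end{proposition}

\begin{proof}
Normalize with $a=1$, so that $\mu(r,\omega)=g(r+1,\omega)$. Integration by parts gives
\[
g(r,\omega)\le\int_0^\infty\frac{N(2ru)}r\,\frac{2u\,du}{(1+u^2)^2}.
\]
Since $N(2ru)\le(1+2u)N(r)$, the reverse Fatou lemma applies. As $\int_0^\infty4u^2(1+u^2)^{-2}du=\pi$, it yields
\begin{equation}\label{sharp1}
\limsup_{\rho\to\infty}\,(\log\rho)^\gamma\mu^*(\rho)\le\pi l_+.
\end{equation}
Next let $M,\rho\ge1$. Take an interval of length $M^2\rho$ containing $N(M^2\rho)$ points of $\Lambda$, and extend it by $M\rho$ on each side. For $r\le2\rho$, each of these points contributes at least $2\arctan(M/2)$ to the integral of $g(r,\cdot)$ over the extended interval. Averaging $F(\rho,\cdot)$ over that interval, we get
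\[
F^*(\rho)\ge\frac{2\arctan(M/2)}{M^2+2M}\,N(M^2\rho).
\]
Letting first $\rho$ and then $M$ tend to infinity, we obtain
\begin{equation}\label{sharp2}
\liminf_{\rho\to\infty}\,(\log\rho)^\gamma F^*(\rho)/\rho\ge\pi l_-.
\end{equation}

Now fix $l>0$, define $\rho$ by $(\log\rho)^\gamma=2\pi l/\eta$, and let $\eta\to0$. If $l>l_+$, then $\limsup2\mu^*(\rho)/\eta<1$ by (\ref{sharp1}), and Proposition \ref{prop:upper} gives $\log\kappa_\eta\le F^*(\rho)+O(1)\lesssim\rho$. If $l<l_-$, then $\liminf2F^*(\rho)/(\eta\rho)>1$ by (\ref{sharp2}). Since $\eta\rho\to\infty$, inequality (\ref{lower}) with $d=1$ then gives $\log\kappa_\eta\gtrsim\eta\rho$. Taking logarithms completes the proof.
\end{proof}

For $\Lambda=\{n\log n:n\ge1\}$ the gaps increase, so $N(r)\sim r/\log r$ and $\log\log\kappa_\eta\sim2\pi/\eta$. For the set of primes, the prime number theorem and the Brun--Titchmarsh inequality $N(r)\le1+2r/\log r$ \cite{MV} give
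\[
2\pi+o(1)\le\eta\log\log\kappa_\eta\le4\pi+o(1).
\]
In both cases the sum of the reciprocals of the non-zero frequencies diverges.

\section{Counterexamples}\label{sec:counter}

We begin with two standard systems. First let $A=\diag(-2^n)$ on $\ell^2$ and $Cx=\sum_n2^{n/2}x_n$. The functions $2^{n/2}e^{-2^nt}$ form a Riesz sequence in every $L^2(0,\eta)$ (see \cite{HNP}), so the system is admissible and exactly observable in every time. However, $K_\eta^2\ge\frac12$ for all $\eta$. Thus left-invertibility cannot be omitted from Theorem \ref{thm:equiv}(d).

Secondly, consider the translation group on $L^2(\RR/2\pi\ZZ)$, observed by restriction to $Y=L^2(0,\pi)$. Here $C$ is bounded, and the system is exactly observable in time $2\pi$ but in no time $\eta<\pi$. So (a) does not imply (d) when $\dim Y=\infty$. Moreover, for $p>2$ and $r\ge1$ the Schatten $p$-norm of $\sqrt r\,CR(r+i\omega)$ is at most
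\[
\sqrt r\,\Big(\sum_{n\in\ZZ}|r+i\omega-in|^{-p}\Big)^{1/p}\lesssim r^{1/p-1/2}.
\]
Hence the Hilbert--Schmidt norm in Remark \ref{rem:HS} cannot be replaced by any Schatten norm with $p>2$.

The implication (b) $\implies$ (a) also fails for infinite-dimensional $Y$. The counterexamples to the sufficiency of (B1) in \cite{JPP} are not admissible. The following one is, and it shows that (B1) cannot replace zero-class admissibility in the left-invertibility theorem of \cite{XLY}.

\begin{theorem}
There exist a contraction semigroup and an admissible operator $C$, with $\dim Y=\infty$, such that {\rm(B1)} holds and the system is exactly observable in every time, but $C$ is not zero-class admissible and the semigroup is not left-invertible.
\end{theorem}

\begin{proof}
The weight $w(\xi)=\log(e+1/\xi)$ is decreasing on $(0,\infty)$, tends to infinity at $0$, and satisfies $w\ge1$ and $\xi|w'(\xi)|\le1$. Let $\Tt$ be the right shift on $H=L^2((0,\infty),w\,d\xi)$, which is a contraction semigroup. Functions supported near $0$ show that $T(t)$ is not bounded below for any $t>0$. Put $Y=L^2(0,\infty)$ and $Cf=(w-w')^{1/2}f$.

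Let $f=R(s)h$, where $\re s=r>0$ and $\|h\|=1$. Then $\|f\|\le1/r$. Also $f(\xi)=\int_0^\xi e^{-s(\xi-u)}h(u)\,du$, so $|f(\xi)|^2\le\xi/w(\xi)$ by the Cauchy--Schwarz inequality. For any $M>0$ it follows that
\[
\|Cf\|^2=\|f\|^2+\int_0^{M/r}|f|^2|w'|\,d\xi+\int_{M/r}^\infty|f|^2|w'|\,d\xi
\le\frac1{r^2}+\frac M{r\,w(M/r)}+\frac1{Mr}.
\]
Thus $C\in\LL(D(A),Y)$ and $\limsup_{r\to\infty}m_r^2\le1/M$. As $M$ is arbitrary, (B1) holds.

For $f\in D(A)$ and $0<\eta\le1$, Tonelli's theorem gives
\[
\|\OO_\eta f\|^2=\int_0^\infty|f(\xi)|^2\Big(w(\xi)-w(\xi+\eta)+\int_0^\eta w(\xi+t)\,dt\Big)d\xi.
\]
The expression in brackets lies between $\eta w(\xi)$ and $2w(\xi)$. Hence $C$ is admissible and $\kappa_\eta\le\eta^{-1/2}$. Its ratio to $w(\xi)$ tends to $1$ as $\xi\to0$, and so $K_\eta\ge1$ for every $\eta$.
\end{proof}

Our last example has scalar outputs. It shows that $K_t$, known up to constant factors, does not always determine the order of $\log\kappa_\eta$, even up to a change of time scale.

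\begin{theorem}\label{thm:two}
There are two exactly observable zero-class systems, with unitary groups and scalar outputs, whose constants $K_t,\kappa_\eta$ and $K'_t,\kappa'_\eta$ have the following properties.
\begin{enumerate}
\item $K_t\asymp K'_t$ for $0<t\le1$.
\item There is a sequence $\eta_k\to0$ such that, for any fixed $u,u'>0$ and all large $k$,
\[
\log\kappa_{u\eta_k}\gtrsim\log\kappa'_{u'\eta_k}\cdot\log\log\kappa'_{u'\eta_k}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $k$ run through $4,8,16,\dots$, and put $\rho_k=4^{k2^{k/2}}$ and $\eta_k=1/\rho_k$. For $k/2<j\le k$ define
\[
\ell_j=\rho_k\,4^{-k2^{k-j}},\qquad P_j=\{\ell_j,2\ell_j,\dots,2^j\ell_j\},\qquad P_j'=P_j+j\rho_k.
\]
Thus $P_j$ is an arithmetic progression with $2^j$ terms. We use the systems of Example \ref{ex:exp} for $\Lambda=\bigcup_{j\ge3}P_j$ and $\Lambda'=\bigcup_{j\ge3}P'_j$. From the definitions,
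\[
\ell_{j+1}\ge4^j\ell_j,\qquad2^j\ell_j\le\rho_k/2\quad(j\le k),\qquad\ell_{k+1}\ge\rho_k^2.
\]
In either set the blocks of index at least $j$ form an $\ell_j$-separated set, and the block of index $j-2$ fits into an interval of length $\ell_{j-1}$. Hence for both sets
\[
2^{j-2}\le N(r)\le2^j,\qquad\ell_{j-1}\le r<\ell_j,\quad j\ge5.
\]
This proves (1), and shows that both systems are of zero class.

Fix $u>0$ and let $\theta=u/\rho_k$. By Theorem \ref{thm:cost}, property (2) will follow from
\begin{equation}\label{goal}
\Phi(\theta)\gtrsim k^22^k,\qquad\Phi'(\theta)\lesssim k2^k
\end{equation}
for large $k$, where $\Phi'$ belongs to $\Lambda'$ and the constants may depend on $u$.

For $r\ge2^j\ell_j$ the block $P_j$ contributes at least $2^{j-1}/r$ to $g(r,0)$. Therefore
\[
\Phi(\theta)\ge\int_1^{\rho_k}g(r,0)\,dr-u\ge\sum_{k/2<j\le k}2^{j-1}\log\frac{\rho_k}{2^j\ell_j}-u\ge k^22^{k-2}\log2-u.
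\]

Now consider $\Lambda'$, and fix $\omega$. The blocks of index greater than $k$ contribute at most $2/r+\pi/\ell_{k+1}$ to $g(r,\omega)$, and $\pi/\ell_{k+1}\le\theta/2$ for large $k$. The other blocks contribute an amount $g_k(r,\omega)\le2^{k+1}/r$. So $(g-\theta)_+$ is at most $g_k+2/r$, and it vanishes for $r\ge\rho:=2^{k+3}/\theta$. Note that $\log\rho\lesssim k2^{k/2}$, which takes care of the term $2/r$. A point at distance $v$ from $\omega$ contributes at most $\min\{\log\rho,\log(1+\rho/v)\}$ to $\int_1^\rho g_k\,dr$. We divide the points into three groups.
\begin{itemize}
\item The blocks of index at most $k/2$ contribute at most $2^{k/2+1}\log\rho\lesssim k2^k$.
\item The blocks with $k/2<j\le k$ are at least $\rho_k/2$ apart. With at most one exception they are at distance at least $\rho_k/4$ from $\omega$, and these contribute at most $2^{k+1}\log(1+4\rho/\rho_k)\lesssim k2^k$.
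\item In the exceptional block $P'_j$, all points but at most one are at distance at least $\ell_j/2$ from $\omega$. This block contributes at most $\log\rho+2^j\log(1+2\rho/\ell_j)\lesssim k2^k$.
\end{itemize}
This proves (\ref{goal}).
\end{proof}

Applying (\ref{mod2}) to the first of these systems, we see that the factor $\log\log\kappa_\eta$ in (\ref{mod3}) cannot be replaced by one of smaller order for the second. For the same reason, the supremum over $\omega$ in (\ref{Phi}) cannot be moved inside the integral.

\end{document}
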